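# Sharp Global Convergence of Gradient EM for Over-Parameterized Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long population gradient EM takes to fit a single Gaussian with an $n$-component mixture whose weights are fixed. Xu, Fazel and Du proved that the loss is $O(1/\sqrt t)$, with a step size that is exponentially small, and a constant that is exponentially large, in the total squared norm of the initial means. We show that for every step size $\eta\le1$ and in every dimension, the worst-case number of iterations to reach loss $\varepsilon$ from means of norm at most $R$ is
$$\Theta\Big(\frac1\eta\Big(\frac{e^{R^2/8}}{R}+\frac1{\sqrt\varepsilon}\Big)\Big),$$
with constants depending only on the weights. We also find the best constant in the resulting $1/t^2$ rate, and show that convergence holds from every initialization exactly when $\eta\le2$. Both terms of the bound are needed for broad classes of initializations. In particular, initializing at random data points takes time exponential in the dimension.

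## 1 Introduction

Expectation-Maximization (EM) [6] is the standard method for fitting a Gaussian Mixture Model (GMM). Gradient EM is the variant that takes one gradient step in place of the maximization step. With three or more true components, both methods can stop at bad local optima [8]. This has led to the study of models that have more components than the ground truth.

**Over-parameterized Gaussian Mixture Models.** Xu, Fazel and Du [14] proved that gradient EM with any number of components learns a single Gaussian from any initialization. Let $U(0)$ be the sum of the squared distances from the initial means to the true mean, and let $\mu_{\max}(0)$ be the largest such distance. Their main theorem requires a step size $\eta=O(e^{-8U(0)}\pi_{\min}^2/(n^2d^2))$. It bounds the loss by
$$\frac1{\sqrt{\gamma t}},\qquad \gamma\asymp\frac{\eta\,e^{-16U(0)}\pi_{\min}^4}{n^2d^2(1+\mu_{\max}(0)\sqrt{dn})^4}.\tag{1}$$
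The resulting iteration bound is at least of order $d^4e^{24U(0)}\varepsilon^{-2}$. They also give one initialization that needs order $e^{\mu_{\max}(0)^2/144}/\eta$ iterations. Later work obtains faster rates by changing the algorithm [11, 16]. This leaves the following question.

*How many iterations does gradient EM itself need, and which step sizes can it use?*

Our contributions are as follows.

- For every $\eta\le1$ we prove a global $1/t^2$ rate. The initialization scale enters only through an additive waiting time of order $e^{R^2/8}/(\eta R)$, where $R=\max\{1,\mu_{\max}(0)\}$. The bound is uniform in $d$.
- We find the best asymptotic constant in this rate, and show that $(0,2]$ is the exact range of globally convergent step sizes.
- We prove matching lower bounds. The waiting time occurs whenever the norms of the initial means are not nearly equal. The $1/t^2$ rate is exact whenever the initial means do not lie on one line through the true mean.

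### 1.1 Gaussian Mixture Model (GMM)

The setting is that of [14]. Let $\phi$ be the density of $\mathcal N(0,I_d)$ and let $\phi_a(x)=\phi(x-a)$. After a translation, the ground truth is $\phi$. The model is
$$p=\sum_{i=1}^n\pi_i\phi_{\mu_i},\qquad n\ge2,$$
where the weights $\pi_i>0$ are fixed and sum to one. The trainable means are the rows of a matrix $\boldsymbol\mu\in\mathbb R^{n\times d}$.

### 1.2 Gradient EM algorithm

Write $\mathbb E$ for expectation over $x\sim\phi$, and set
$$\psi_i=\frac{\pi_i\phi_{\mu_i}}{p},\qquad w_i=\mathbb E\,\psi_i,\qquad c_i=\frac{\mathbb E[\psi_i(x)\,x]}{w_i}.$$
Population gradient EM with step size $\eta>0$ is the iteration
$$\mu_i'=\mu_i-\eta\,\mathbb E[\psi_i(x)(\mu_i-x)]=(1-\eta w_i)\mu_i+\eta w_ic_i.\tag{2}$$
A prime denotes the value after one iteration, and an argument $t$ denotes the value after $t$ iterations.

### 1.3 Loss function of gradient EM

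The loss is $\mathcal L=\mathrm{KL}(\phi\,\|\,p)$. Define
$$m(x)=\sum_i\psi_i(x)\mu_i,\qquad A=\big(\mathbb E[\psi_i\psi_j]\big)_{i,j\le n},\qquad F=\mathbb E\|m(x)\|^2.$$
The next identities are from [14], where the use of Stein's identity is credited to [4].

**Fact 1.** *Iteration (2) is gradient descent on $\mathcal L$. Moreover $\nabla\mathcal L=A\boldsymbol\mu$ and $\langle\nabla\mathcal L,\boldsymbol\mu\rangle=F$.*

### 1.4 Notation

Norms are Euclidean or Frobenius unless marked otherwise. We write
$$u_i=\|\mu_i\|^2,\qquad U=\sum_iu_i,\qquad \pi_{\min}=\min_i\pi_i,\qquad \ell=\log(1/\pi_{\min})\ge\log n.$$
The largest and smallest of the norms $\|\mu_i\|$ are $\mu_{\max}$ and $\mu_{\min}$, and $R=\max\{1,\mu_{\max}(0)\}$.

We assume $\boldsymbol\mu(0)\ne0$ and let $r\le\min\{n,d\}$ be the dimension of the span of the initial means. By Fact 1, the means never leave this span. Finally, $T(\varepsilon)$ is the first $t$ with $\mathcal L(t)\le\varepsilon$.

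### 1.5 Technical overview

**Step sizes of order one.** The matrix $A$ lies between $0$ and $I$. Hence the potential $U$ of [14] never increases when $\eta\le2$, and no local smoothness estimate is needed.

**Distant components move inward.** A log-concavity argument shows that each mean outside a ball of radius $O(\sqrt\ell)$ loses norm at every step. This replaces $U(0)$ by $R^2$ in the exponent.

**Counting slow iterations.** Before the means become small, $F$ can be tiny only if every mean is either very near the truth or far from it. The far components then receive their posterior mass from data about halfway to them, where the Gaussian density is of order $e^{-\|\mu_i\|^2/8}$. A second potential, adapted to this density, counts these iterations.

## 2 Related work

### 2.1 2-Gaussian mixtures

Local guarantees appear in [2], and global ones in [5, 13]. Dwivedi et al. [7] and Wu and Zhou [12] analyze EM for two components with tied means $\pm\theta$ fitted to one Gaussian. With equal weights, $\theta$ decays like $t^{-1/2}$. Theorem 2 gives this parameter rate for gradient EM with any number of free means.

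### 2.2 N-Gaussian mixtures

The closest work is [14], whose setting, gradient identities and potential $U$ we use.

Zhou, Xu, Fazel and Du [16] prove a $1/t^2$ rate for well-separated ground truths, including a single Gaussian. Their algorithm re-optimizes the weights at every iteration, starts from random data points and uses an inverse-polynomial step size. The exponent $2$ is therefore known for that algorithm. Their polynomial time bound cannot extend to iteration (2): by Corollary 7, the same initialization then takes exponential time.

Zhang et al. [15] prove an exponential lower bound for multi-component ground truths with learned weights. In their proof, one randomly initialized component takes nearly all the posterior mass and the others freeze. The same mechanism underlies Corollary 7.

Balanov and Bendory [3] prove global convergence, without a rate, of univariate EM with free weights. They also find an escape time with the same Gaussian exponent as ours, for the linearized dynamics at a saddle of a three-component problem.

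### 2.3 Slowdown due to over-parameterization

Wang, Charisopoulos and Fazel [11] identify the kernel of the Hessian at the optimum and prove local quartic growth of the loss. They obtain nearly linear local convergence by inserting Polyak steps. Our asymptotic arguments use the same splitting into fast and slow directions, applied to the constant-step iteration.

## 3 Main results

Section 3.1 gives the upper bounds and Section 3.2 the lower bounds. Complete proofs are in the appendix.

### 3.1 Global convergence of gradient EM

**Theorem 2 (Main result).** *Take any dimension, weights and initialization, and any $\eta\in(0,1]$. Put*
$$T_0=\frac n\eta\left(\frac{2240\,e^{R^2/8}}{\pi_{\min}R}+\frac{36\,R^6}{\pi_{\min}^{7/2}}\right).$$
*Then for every $t>T_0$,*
$$\mathcal L(t)\le\frac{16\,r}{\eta^2\pi_{\min}^2(t-T_0)^2},\qquad \sum_i\|\mu_i(t)\|^2\le\frac{4r}{\eta\,\pi_{\min}^2(t-T_0)}.$$

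**Remark.** Both $T_0$ and $\sqrt r/(\eta\pi_{\min})$ are $O(1/\gamma)$, with $\gamma$ as in (1). So even at the step sizes of [14], the bound $(\gamma t)^{-1/2}$ improves to $O((\gamma t)^{-2})$ after $O(1/\gamma)$ iterations.

**Remark.** Xu, Fazel and Du ask for initializations that give polynomial convergence. By Theorem 2, it suffices that $\mu_{\max}(0)^2$ be logarithmic. For example, with equal weights, unit-norm means and $\eta=1$, we get $T(\varepsilon)=O(n^{9/2}+n\sqrt{r/\varepsilon})$. The bound from (1) contains a factor $e^{24n}$ in this case.

**Theorem 3 (Exact constant and exact step size range).**

*(a) For every $\eta\in(0,2]$ and every initialization, $\boldsymbol\mu(t)\to0$ and*
$$\limsup_{t\to\infty}\ (\eta\,\pi_{\min}t)^2\mathcal L(t)\le\frac r{16}.$$

*(b) Suppose that $r\le d$ and at least $2r$ weights equal $\pi_{\min}$. Then for some initialization spanning $r$ dimensions, $(\eta\,\pi_{\min}t)^2\mathcal L(t)\to r/16$ for every $\eta\in(0,2]$.*

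*(c) For every $\eta>2$, all weights and every $d$, some initialization has $\mathcal L(t)\to\infty$.*

### 3.2 Necessity of the waiting time and of the rate

**Theorem 4 (Waiting time).** *Let $\eta\in(0,1]$. Take any initialization with*
$$\mu_{\max}(0)-\mu_{\min}(0)\ge25\sqrt{\log(R/\pi_{\min})}.$$
*Then for all $t\le\pi_{\min}e^{R^2/8}/(6\eta R)$,*
$$\mu_{\max}(t)\ge R-1/R\qquad\text{and}\qquad\mathcal L(t)\ge\pi_{\min}^2/2.$$

**Theorem 5 (Rate).** *Let $\eta\in(0,1]$.*

*(a) Every initialization with $r\ge2$ satisfies $\liminf_{t\to\infty}t^2\mathcal L(t)>0$.*

*(b) In every dimension, some initialization with $\mu_{\max}(0)\le1$ satisfies $\mathcal L(t)\ge c/(1+\eta t)^2$ for all $t$, where $c>0$ depends only on the weights.*

**Corollary 6 (Iteration complexity).** *Fix the weights. There is $\varepsilon_0>0$ such that, uniformly in $d\ge1$, $\rho\ge1$, $\eta\in(0,1]$ and $\varepsilon\in(0,\varepsilon_0]$,*
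$$\sup_{\mu_{\max}(0)\le\rho}T(\varepsilon)=\Theta\Big(\frac1\eta\Big(\frac{e^{\rho^2/8}}{\rho}+\frac1{\sqrt\varepsilon}\Big)\Big).$$

**Corollary 7 (Random initialization).** *Fix the weights, $\eta\in(0,1]$ and $0<\varepsilon<\pi_{\min}^2/2$. Draw the initial means independently from $\mathcal N(0,I_d)$. With probability tending to one as $d\to\infty$,*
$$e^{(1-\eta/n)^2d/8}\le T(\varepsilon)\le e^{d/8}.$$

**Remark.** In [14] the unavoidable exponential factor is expressed through $U(0)$. Their example has $U(0)=2R^2$, so it does not distinguish the two quantities. Our bounds show that $R^2$ is the one that matters, and it can be $n$ times smaller.

## 4 Proof overview

### 4.1 Difficulties of a sharp analysis

The analysis in [14] applies one gradient lower bound to the whole trajectory. Such a bound must be exponentially small, and its cost then multiplies the final rate. To make the cost additive, we count the early iterations separately.

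Individual means are hard to follow during these iterations. Their norms need not be monotone, and one far component can take posterior mass from another. We therefore bound the total posterior mass of the far components, and use a potential that registers progress by any of them.

### 4.2 Proof ideas for Theorems 2 and 3

**Proof roadmap.** We prove monotonicity, bound $F$ from below, and count the iterations with $U>1/2$.

**Step 1: Monotonicity.**

**Lemma 8.** *We have $0\preceq A\preceq\operatorname{diag}(w)$. For $\eta\in(0,2]$,*
$$\mathcal L'\le\mathcal L,\qquad U'\le U-\eta\,(2-\eta\max_iw_i)\,F.$$
*In particular, $U'\le U-\eta F$ when $\eta\le1$.*

Put $u_*=3\ell+2$, which exceeds $4$. Call component $i$ *far* if $u_i>u_*$, and *central* if $u_i\le R^{-2}$.

**Lemma 9.** *For every $i$,*
$$w_i\ge\pi_ie^{-u_i/4},\qquad\|c_i\|^2\le u_i/2+\ell.$$
*If $\eta\le1$, a component that is not far never becomes far, and a far component satisfies $u_i'\le u_i-\eta w_iu_i/6$.*

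**Step 2: Gradient lower bound.**

**Lemma 10.** *The matrix $M=\sum_iw_i\mu_i\mu_i^\top$ satisfies $\|M\|\le\sqrt F+F$. If $U\le1/2$, then*
$$F\ge\frac{\pi_{\min}^2U^2}{4r}\qquad\text{and}\qquad F\ge\mathcal L.$$

**Step 3: Counting.** Call a time *split* if some component is far and every component is either far or central.

**Lemma 11.** *Let $\eta\le1$.*

*(a) At most $2240\,n\,e^{R^2/8}/(\eta\pi_{\min}R)$ times are split.*

*(b) At most $36\,nR^6/(\eta\pi_{\min}^{7/2})$ times with $U>1/2$ are not split.*

Thus $U\le1/2$ after at most $T_0$ iterations. From then on, Lemmas 8 and 10 give $U=O(1/t)$. They also bound the sum of all later losses by $U/\eta$. The loss is monotone, so it is $O(1/t^2)$. The constant in Theorem 3 comes from a fourth-order expansion at the optimum.

### 4.3 Proof ideas for Theorems 4 and 5

For Theorem 4, Lemmas 9 and 11 show that a central component exists at all but polynomially many of the relevant times. A central component limits the speed of the farthest mean to order $\eta e^{-R^2/8}$. At the other times, monotonicity of the loss keeps some mean well inside the farthest one, which makes their total effect negligible.

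For Theorem 5, the matrix $I-\eta A$ has only one contracting direction at the optimum. An area argument shows that a matrix $\boldsymbol\mu$ of rank at least two cannot converge along that direction alone.

## 5 Conclusion

For each fixed choice of weights, we have determined the iteration complexity of gradient EM on a single Gaussian up to constants. The polynomial dependence of $T_0$ on $n$ and $1/\pi_{\min}$ does not match Theorem 4, and we have not optimized it. As in [14], the results concern the population iteration with a single-component ground truth.

## Appendix A. Missing proofs and auxiliary lemmas

We use two published theorems.

- **Prékopa [10].** If $H(x,a)$ is jointly log-concave, then $a\mapsto\int H(x,a)\,dx$ is log-concave.
- **Bakry–Émery [1].** If a smooth density $p$ satisfies $-\nabla^2\log p\succeq\kappa I$ with $\kappa>0$, then every smooth positive density $\nu$ satisfies $\mathrm{KL}(\nu\|p)\le\frac1{2\kappa}\int\nu\,\|\nabla\log(\nu/p)\|^2$.

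Let
$$f=\log(p/\phi)=\log\sum_i\pi_ie^{\langle\mu_i,x\rangle-u_i/2},$$
so that $\mathcal L=-\mathbb Ef$. Differentiating in $x$ gives
$$\nabla f=m,\qquad\nabla\psi_i=\psi_i(\mu_i-m),\qquad\nabla^2f=\sum_i\psi_i\mu_i\mu_i^\top-mm^\top\succeq0.\tag{3}$$
All derivatives of $f$ and $\psi_i$ grow at most polynomially in $x$, locally uniformly in $\boldsymbol\mu$. So $\mathcal L$ and $A$ are smooth, and we may differentiate under $\mathbb E$ and integrate by parts.

*Proof of Fact 1.* Differentiating $-\mathbb Ef$ gives $\nabla_{\mu_i}\mathcal L=\mathbb E[\psi_i(\mu_i-x)]$. By Stein's identity $\mathbb E[\psi_ix]=\mathbb E\nabla\psi_i$ and (3), this equals $\mathbb E[\psi_im]$. Both formulas follow. ∎

Since $\|m\|\le\mu_{\max}$, we also have
$$\|\nabla_{\mu_i}\mathcal L\|\le w_i\,\mu_{\max}.\tag{4}$$

**Lemma 12 (Posterior mass).** *Suppose $\|\mu_i\|>\|\mu_j\|$. Put $b=\|\mu_i-\mu_j\|$ and $s_0=(u_i-u_j)/(2b)$.*

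*(a) $w_i\le\pi_{\min}^{-1}\exp\big(-(\|\mu_i\|-\|\mu_j\|)^2/8\big)$.*

*(b) If $s_0<b$, then $w_i\le0.4\,\pi_{\min}^{-1}\,e^{-s_0^2/2}\big(\frac1{s_0}+\frac1{b-s_0}\big)$.*

*Proof.* We have $\psi_i\le\pi_{\min}^{-1}\min\{1,\phi_{\mu_i}/\phi_{\mu_j}\}$, and $\phi_{\mu_i}/\phi_{\mu_j}=e^{b(Z-s_0)}$ with $Z$ standard normal.

For $\lambda\in[0,1]$, the expectation of the minimum is at most
$$\mathbb Ee^{\lambda b(Z-s_0)}=\exp\big(\lambda^2b^2/2-\lambda(u_i-u_j)/2\big).$$
Use $b\le\|\mu_i\|+\|\mu_j\|$ and take $\lambda=\frac{\|\mu_i\|-\|\mu_j\|}{2(\|\mu_i\|+\|\mu_j\|)}$. This gives (a).

The density of $Z$ at $s$ is at most $0.4\,e^{-s_0^2/2}e^{-s_0(s-s_0)}$. Integrating separately over $s>s_0$ and $s<s_0$ gives (b). ∎

**Lemma 13 (Loss bounds).** *Let $S=\sum_i\pi_iu_i$.*

*(a) $\mu_{\min}^2/2-\mu_{\max}\sqrt{2\ell}\le\mathcal L\le\mu_{\min}^2/2+\ell$.*

*(b) If $\mu_{\max}^2\ge6$, then $\mathcal L\ge\pi_{\min}^2/2$.*

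*(c) If $U\le1$, then $\mathcal L\ge S^2/(64r)$. As $\boldsymbol\mu\to0$, we have $\mathcal L\ge(1-o(1))S^2/(4r)$.*

*Proof.* For the upper bound in (a), use $p\ge\pi_{\min}\phi_{\mu_j}$ with $\mu_j$ a shortest mean. For the lower bound, use $f\le\max_i\langle\mu_i,x\rangle-\mu_{\min}^2/2$ and the Gaussian maximal inequality $\mathbb E\max_i\langle\mu_i,x\rangle\le\mu_{\max}\sqrt{2\log n}$.

Now let $\Pi$ be an orthogonal projection of rank $k$, let $\lambda>0$, and put $h(x)=-\lambda\|\Pi x\|^2/2$. Jensen's inequality gives $\mathcal L\ge\mathbb Eh-\log\int pe^h$. With $\xi_i=\lambda\|\Pi\mu_i\|^2/(2(1+\lambda))$, this reads
$$\mathcal L\ge-\frac k2\big(\lambda-\log(1+\lambda)\big)-\log\sum_i\pi_ie^{-\xi_i}\ \ge\ \sum_i\pi_i(1-e^{-\xi_i})-\frac{k\lambda^2}4.$$
Recall that $1-e^{-\xi}\ge\xi/2$ on $[0,1]$.

For (b), project onto a longest mean $\mu_i$ and take $\lambda=\pi_{\min}\le1/2$. Then $\xi_i\ge2\pi_{\min}$, so $\mathcal L\ge\frac34\pi_{\min}^2$.

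For (c), project onto the initial span. Taking $\lambda=S/(4r)$ gives $\mathcal L\ge\lambda S/8-r\lambda^2/4=S^2/(64r)$. Taking $\lambda=S/r$ and using $1-e^{-\xi_i}=(1-o(1))\lambda u_i/2$ gives the asymptotic bound. ∎

For the analysis near the optimum, regard $\pi$ as a column vector and define
$$q=\|\pi\|^2\in(0,1),\qquad P=I-\pi\pi^\top/q,\qquad y=\|P\boldsymbol\mu\|,\qquad z=\|(I-P)\boldsymbol\mu\|.$$
Then $U=y^2+z^2$.

**Lemma 14 (Local expansion).** *There is $K\ge1$, depending only on the weights, such that $\|A-q(I-P)\|_{\rm op}\le KU$ whenever $U\le1$. As $\boldsymbol\mu\to0$,*
$$F=qz^2+O(U^2),\qquad4\mathcal L=F+qz^2+O(U^3).$$

*Proof.* The substitution $x\mapsto-x$ shows that $A$ and $\mathcal L$ are even functions of $\boldsymbol\mu$. At $\boldsymbol\mu=0$ we have $A=\pi\pi^\top=q(I-P)$, so Taylor's theorem gives the bound on $A$. The constant does not depend on $d$: since $A$ depends only on the Gram matrix of the means, we may take $d=n$.

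The formula for $F$ follows from $F=\langle A\boldsymbol\mu,\boldsymbol\mu\rangle$. Finally, $\mathcal L=qz^2/2+\mathcal L_4+O(U^3)$ for a homogeneous quartic polynomial $\mathcal L_4$. Expanding $\nabla\mathcal L$ in the same way and applying Euler's identity gives $F=qz^2+4\mathcal L_4+O(U^3)$. ∎

## Appendix B. Proofs for Sections 3 and 4

### B.1 Proofs for global convergence analysis

*Proof of Lemma 8.* For $a\in\mathbb R^n$ we have $(\sum_i\psi_ia_i)^2\le\sum_i\psi_ia_i^2$, which gives the bounds on $A$. Hence $\|A\boldsymbol\mu\|^2\le F\max_iw_i$. Substitute this into
$$U'=U-2\eta F+\eta^2\|A\boldsymbol\mu\|^2.$$
For the loss, the usual EM argument by Jensen's inequality [6] gives
$$\mathcal L'-\mathcal L=-\mathbb E\log\sum_i\psi_i\frac{\phi_{\mu_i'}}{\phi_{\mu_i}}\le\frac12\sum_iw_i\big(\|\mu_i'-c_i\|^2-\|\mu_i-c_i\|^2\big).$$
The right side is at most zero, because $\mu_i'-c_i=(1-\eta w_i)(\mu_i-c_i)$. ∎

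*Proof of Lemma 9.* Consider
$$G(a)=\int\frac{\phi\,\phi_a}{p}=\int e^{-f(x)}\phi(x-a)\,dx,\qquad W=-\log G.$$
Up to an additive constant, $G$ is Lindsay's gradient function [9]. It is finite and smooth, since $-f$ is bounded above by an affine function. By (3) and Prékopa's theorem, $W$ is convex. From the definitions,
$$w_i=\pi_ie^{-W(\mu_i)},\qquad\nabla W(\mu_i)=\mu_i-c_i.$$
By Cauchy–Schwarz and $\int p=1$,
$$G(a)\ge\Big(\int\sqrt{\phi\,\phi_a}\Big)^2=e^{-\|a\|^2/4}.$$
This proves the bound on $w_i$.

Put $v=\mu_i-c_i$. The last display and convexity give
$$\|v\|^2\ge W(2v)\ge W(\mu_i)+\langle v,2v-\mu_i\rangle.$$
Therefore $W(\mu_i)\le\langle v,c_i\rangle\le(u_i-\|c_i\|^2)/2$.

Next, Jensen's inequality for the density $\psi_i\phi/w_i$, whose mean is $c_i$, gives
$$e^{\|c_i\|^2}\le\frac{\mathbb E[\psi_ie^{\langle c_i,x\rangle}]}{w_i}\le\frac{e^{\|c_i\|^2/2}}{w_i}.$$
Hence
$$\|c_i\|^2\le2\log(1/w_i)\le2\ell+2W(\mu_i)\le2\ell+u_i-\|c_i\|^2,$$
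which is the bound on $c_i$.

When $\eta\le1$, iteration (2) is a convex combination, so
$$u_i'\le(1-\eta w_i)u_i+\eta w_i(u_i/2+\ell).$$
If $u_i\le u_*$, the right side is at most $u_*$. If $u_i>u_*$, then $\ell\le u_i/3$, and the right side is at most $u_i-\eta w_iu_i/6$. ∎

*Proof of Lemma 10.* Stein's identity and (3) give $M=\mathbb E[mx^\top]+\mathbb E[mm^\top]$. The coordinates of $x$ are orthonormal in $L^2(\phi)$, so Bessel's inequality bounds the norm of the first term by $\sqrt F$. The second term is positive semidefinite with trace $F$, so its norm is at most $F$.

The rank of $M$ is at most $r$. Lemma 9 therefore gives
$$\sqrt F+F\ge\|M\|\ge\frac{\operatorname{tr}M}{\sqrt r}\ge\frac{\pi_{\min}\,e^{-\mu_{\max}^2/4}\,U}{\sqrt r}.\tag{5}$$

Suppose $U\le1/2$. Then $F\le\mu_{\max}^2\le1/2$. Since $e^{-1/8}/(1+2^{-1/2})>1/2$, the first lower bound on $F$ follows from (5).

By (3), $-\nabla^2\log p=I-\nabla^2f\succeq I/2$ and $\nabla\log(\phi/p)=-m$. The Bakry–Émery theorem now gives $\mathcal L\le F$. ∎

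*Proof of Lemma 11.* **(a)** By Lemma 9, each component is far on an initial interval of times, possibly empty, and its norm decreases on that interval.

Fix a split time. Let $J$ be the set of far components, and let $j\in J$ have the smallest norm $\rho$ among them. Then $2<\rho\le R$. Put
$$s=\langle x,\mu_j\rangle/\rho,\qquad N=\sum_{k\notin J}\pi_k\phi_{\mu_k}/\phi.$$
We have
$$\sum_{i\in J}\psi_i\ge\frac{\pi_je^{\rho s-\rho^2/2}}{\pi_je^{\rho s-\rho^2/2}+N}.$$
The components outside $J$ are central. So, with $a_k=\langle\mu_k,\mu_j\rangle/\rho$,
$$\mathbb E[N\mid s]=\sum_{k\notin J}\pi_ke^{a_ks-a_k^2/2}\le e^{|s|/R}.$$

Suppose $s\in[\rho/2,\ \rho/2+1/\rho]$. Then $e^{\rho s-\rho^2/2}\ge1$ and $\mathbb E[N\mid s]\le e$. The fraction above is convex in $N$, so its conditional expectation is at least $\pi_j/(\pi_j+e)\ge\pi_{\min}/4$. On this interval the standard normal density is at least $0.39\,e^{-5/8}e^{-\rho^2/8}\ge e^{-\rho^2/8}/5$. Thus
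$$\sum_{i\in J}w_i\ge\frac{\pi_{\min}e^{-\rho^2/8}}{20\rho}.$$

Let $h(u)=e^{u/8}/\sqrt u$ and $\delta_i=u_i-u_i'$. By Lemma 9, $\delta_i\ge\eta w_i\rho^2/6$ for $i\in J$, so
$$\sum_{i\in J}\delta_i\ge\frac{\eta\pi_{\min}}{120\,h(\rho^2)}.$$
The right side is less than one. Hence the same lower bound holds for $\sum_{i\in J}\min\{\delta_i,1\}$.

Define the potential $H(u)=\int_0^uh$. The function $h$ increases on $[4,\infty)$. For $i\in J$ and $u\in[u_i-1,u_i]$ we have $h(u)\ge e^{-1/8}h(u_i)\ge e^{-1/8}h(\rho^2)$. Therefore
$$\sum_{i\in J}\big(H(u_i)-H(u_i')\big)\ge\frac{\eta\pi_{\min}}{120\,e^{1/8}}\ge\frac{\eta\pi_{\min}}{140}.$$
While component $i$ is far, $H(u_i)$ only decreases. Its total decrease is at most
$$H(R^2)=2\int_0^Re^{v^2/8}\,dv\le2\int_0^Re^{Rv/8}\,dv\le\frac{16\,e^{R^2/8}}R.$$
Summing over the $n$ components proves (a).

**(b)** Put $\theta=\pi_{\min}^{7/4}/(3R^2)$. Consider a time with $U>1/2$ that is not split. There are two cases.

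*Case 1: some $u_i$ lies in $(R^{-2},u_*]$.* The function $ue^{-u/4}$ takes its minimum over an interval at an endpoint. By Lemma 9,
$$\|M\|\ge w_iu_i\ge\pi_{\min}\min\big\{e^{-1/4}R^{-2},\ 4e^{-1/2}\pi_{\min}^{3/4}\big\}\ge\theta.$$

*Case 2: every component is central.* By (5) and $r\le n\le1/\pi_{\min}$,
$$\|M\|\ge e^{-1/4}\pi_{\min}^{3/2}/2\ge\theta.$$

In both cases $\sqrt F+F\ge\theta$. Since $\theta\le1$, this forces $F\ge\theta^2/4$. Lemma 8 gives $\eta\sum_tF(t)\le U(0)\le nR^2$, which proves (b). ∎

*Proof of Theorem 2.* Let $T_1$ be the first time with $U\le1/2$. Lemma 11 gives $T_1\le T_0$. From time $T_1$ on, Lemmas 8 and 10 give
$$U'\le U-\frac{\eta\pi_{\min}^2}{4r}U^2,\qquad U'\le U-\eta\mathcal L.$$
By the first inequality, $1/U$ grows by at least $\eta\pi_{\min}^2/(4r)$ per step. Hence
$$U(T_1+s)\le\frac{4r}{\eta\pi_{\min}^2s}\qquad(s\ge1),$$
which proves the parameter bound.

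Let $k=t-T_1\ge1$ and $s=\lceil k/2\rceil$. Sum the second inequality over the times $T_1+s,\dots,t$. Since the loss is monotone,
$$\eta(k-s+1)\mathcal L(t)\le U(T_1+s)\le\frac{4r}{\eta\pi_{\min}^2s}.$$
Finally, $s(k-s+1)\ge k^2/4\ge(t-T_0)^2/4$. ∎

*Proof of Theorem 3.* **(a)** By Lemma 8, $U$ never increases. Since $n\ge2$, Lemma 9 gives $\max_iw_i\le1-\pi_{\min}e^{-U(0)/4}$ at all times. Lemma 8 then shows $\sum_tF(t)<\infty$, and (5) gives $U(t)\to0$.

If the loss ever vanishes, it stays zero, so assume it does not. By (5), as $t\to\infty$,
$$F\ge(1-o(1))\,\pi_{\min}^2U^2/r.\tag{6}$$
Write $g=\nabla\mathcal L$. By Lemma 14, $g=q(I-P)\boldsymbol\mu+O(U^{3/2})$, and the Hessian at zero acts as $q(I-P)$. Taylor's theorem and $\eta\le2$ give
$$\mathcal L-\mathcal L'\ge(\eta-o(1))\|Pg\|^2+\big(\eta(1-q)-o(1)\big)\|(I-P)g\|^2.\tag{7}$$
We claim that
$$\mathcal L-\mathcal L'\ge(8-o(1))\frac{\eta\pi_{\min}}{\sqrt r}\,\mathcal L^{3/2}.\tag{8}$$

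*Case 1: $z\ge U^{5/4}$.* Here $\|(I-P)g\|\ge(q-o(1))z$, so (7) gives a decrease of order at least $z^2$. By Lemma 14, $\mathcal L=O(z^2+U^2)=O(z^{8/5})$. Thus $\mathcal L^{3/2}=o(z^2)$, and (8) holds.

*Case 2: $z<U^{5/4}$.* By (6) and Lemma 14, $F=(4+o(1))\mathcal L$. Also $\langle(I-P)g,\boldsymbol\mu\rangle=O(U^{5/2})=o(F)$, so $\|Pg\|\sqrt U\ge(1-o(1))F$. Using (6) again,
$$\|Pg\|^2\ge(1-o(1))\frac{F^2}U\ge(1-o(1))\frac{\pi_{\min}}{\sqrt r}F^{3/2}=(8-o(1))\frac{\pi_{\min}}{\sqrt r}\mathcal L^{3/2}.$$
With (7), this proves (8).

By (8) and convexity of $s\mapsto s^{-1/2}$, the quantity $\mathcal L^{-1/2}$ grows by at least $(4-o(1))\eta\pi_{\min}/\sqrt r$ per step. Part (a) follows.

**(b)** Place $2r$ components of weight $\pi_{\min}$ at $\pm ae_1,\dots,\pm ae_r$, with $a(0)=1/2$, and place the others at zero. The iteration commutes with signed permutations of the first $r$ coordinates, so it preserves this form.

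Here $p/\phi\ge e^{-a^2/2}$, which gives $|m_k(x)|\le2\pi_{\min}a|\sinh(ax_k)|$ for $k\le r$. Therefore
$$F\le2r\pi_{\min}^2a^2(e^{2a^2}-1).$$
By symmetry and Fact 1, $a'=a-\eta F/(2ra)$. Thus
$$0<1-\eta\pi_{\min}^2(e^{2a^2}-1)\le a'/a\le1.$$
Part (a) gives $a\to0$, so $a^{-2}$ grows by at most $(4+o(1))\eta\pi_{\min}^2$ per step. Hence
$$S=2r\pi_{\min}a^2\ge(1-o(1))\frac r{2\eta\pi_{\min}t}.$$
Lemma 13(c) gives $\liminf(\eta\pi_{\min}t)^2\mathcal L(t)\ge r/16$. Part (a) gives the matching upper bound.

**(c)** Put $b=\eta-1>1$ and $\beta=b^{1/(2n)}$. We use means $\mu_i=a_ie_1$ with $a_i(0)=Bb^{(i-1)/n}$, where $B$ is large.

Define a comparison sequence by $\alpha(0)=a(0)$ and the following rule: at each step, multiply the entry of least modulus by $-b$. At time $t$ its moduli are $Bb^{(t+k)/n}$ for $0\le k<n$. We show by induction that every ratio $a_i(t)/\alpha_i(t)$ lies in $[\beta^{-1/2},\beta^{1/2}]$.

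Suppose this holds up to time $t$. Let $j$ index the entry of $\alpha(t)$ of least modulus, and put $\rho=|a_j(t)|$. Then $\rho\ge Bb^{t/n-1}$, and $\beta\rho\le|a_k(t)|\le b\rho$ for $k\ne j$. Lemma 12(a) gives, for $k\ne j$,
$$w_k\le\xi_t:=\pi_{\min}^{-1}\exp\big(-(\beta-1)^2B^2b^{2t/n-2}/8\big).$$
By (4), $|\partial_{a_k}\mathcal L|\le b\rho\,\xi_t$ for $k\ne j$. Since $\sum_k\partial_{a_k}\mathcal L=\sum_kw_ka_k$, it follows that $|\partial_{a_j}\mathcal L-a_j|\le3nb\rho\,\xi_t$.

So this step multiplies each ratio $a_i/\alpha_i$ by $1+O(\xi_t)$, with a constant depending only on $n$ and $\eta$. As $B\to\infty$ we have $\sum_t\xi_t\to0$, so the induction closes for large $B$.

Thus $\mu_{\min}(t)\to\infty$ while $\mu_{\max}(t)\le b\,\mu_{\min}(t)$. Lemma 13(a) gives $\mathcal L(t)\to\infty$. ∎

### B.2 Proofs for Section 3.2

*Proof of Theorem 4.* Write $\Lambda=\log(R/\pi_{\min})\ge\ell$ and $\Delta=\mu_{\max}(0)-\mu_{\min}(0)$. The hypothesis gives $R=\mu_{\max}(0)\ge\Delta\ge25\sqrt\Lambda>20$. In particular $R^2>u_*$, so Lemma 9 gives $\mu_{\max}(t)\le R$ for all $t$.

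By Lemma 13(a) and monotonicity of the loss,
$$\mu_{\min}(t)^2\le(R-\Delta)^2+2\ell+2R\sqrt{2\ell}\le R^2-R\Delta+3R\sqrt\ell\le R^2-0.88R\Delta.$$
Hence, at all times,
$$\mu_{\min}(t)\le R-0.44\Delta\le R-11\sqrt\Lambda.\tag{9}$$

Relabel so that $\|\mu_1(0)\|=R$. We prove by induction that $\|\mu_1(t)-\mu_1(0)\|\le1/R$ for $t\le\pi_{\min}e^{R^2/8}/(6\eta R)$. Assume this at all times before $t$. By (4), each step moves $\mu_1$ by at most $\eta Rw_1$. We divide the times before $t$ into two classes.

*Times with a central component $j$.* Apply Lemma 12(b) with $i=1$. Since $R-1/R\le\|\mu_1\|\le R$ and $\|\mu_j\|\le1/R$,
$$b\ge R-\frac2R,\qquad\frac R2-\frac1R\le s_0\le\frac R2+\frac1{2R}.$$
So $s_0$ and $b-s_0$ are both at least $0.49R$, and $s_0^2/2\ge R^2/8-1/2$. This gives $w_1\le3e^{-R^2/8}/(\pi_{\min}R)$. The total movement at these times is at most $3\eta te^{-R^2/8}/\pi_{\min}\le1/(2R)$.

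*Times with no central component.* Such a time has $U>1/2$. Either it is not split, or all components are far. In the second case, Lemma 9 gives $U'\le U-\eta u_*/6\le U-\eta/2$, which can happen at most $2nR^2/\eta$ times. With Lemma 11(b), this class contains at most $38nR^6/(\eta\pi_{\min}^{7/2})$ times.

At each of them, (9) gives $\|\mu_1\|-\mu_{\min}\ge10\sqrt\Lambda$. By Lemma 12(a),
$$w_1\le\pi_{\min}^{-1}e^{-12\Lambda}=\pi_{\min}^{11}R^{-12}.$$
Since $n\le1/\pi_{\min}$, the total movement at these times is at most $38R^{-5}\le1/(2R)$.

This closes the induction. The loss bound follows from Lemma 13(b). ∎

*Proof of Theorem 5.* Take $K$ from Lemma 14. By Theorem 2, eventually $U\le q/(15K)$, and this persists. In that region,
$$y'\ge y-\eta KU^{3/2},\qquad z'\le(1-\eta q)z+\eta KU^{3/2}.\tag{10}$$

Suppose that $z\le y$ and $y>0$ at some time $t_0$ in this region. Then $\sqrt U\le\sqrt2\,y$. Since $2\sqrt2KU\le q$,
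$$z'\le(1-\eta q+\sqrt2\eta KU)\,y\le(1-\sqrt2\eta KU)\,y\le y'.$$
So $z\le y$ holds at all later times, and $y'\ge(1-3\eta Ky^2)y$ with $3\eta Ky^2\le1/5$. Using $(1-s)^{-2}\le1+3s$ on $[0,1/5]$, we obtain
$$U(t)\ge y(t)^2\ge\frac1{y(t_0)^{-2}+9\eta K(t-t_0)}\qquad(t\ge t_0).\tag{11}$$
Lemma 13(c) gives $\mathcal L\ge\pi_{\min}^2U^2/(64n)$, which turns (11) into a lower bound on the loss.

For (b), start with $z=0$ and $y^2=q/(15K)$, and apply (11) with $t_0=0$.

For (a), Lemma 8 gives $\|A\|_{\rm op}\le\max_iw_i<1$. So $I-\eta A$ is positive definite and $\boldsymbol\mu(t)$ never vanishes. By (11), it suffices to rule out that $z>y$ at all large times. In that case $U\le2z^2$, and (10) gives $z'\le(1-\eta q+o(1))z$. Hence
$$\limsup_{t\to\infty}U(t)^{1/t}\le(1-\eta q)^2.$$

Since $r\ge2$, two columns of $\boldsymbol\mu(0)$ are linearly independent. The parallelogram spanned by the same two columns of $\boldsymbol\mu(t)$ has area at most $U(t)$. Each step multiplies this area by at least the product of the two smallest eigenvalues of $I-\eta A$. That product is positive, and by Lemma 14 it tends to $1-\eta q$. Therefore
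$$\liminf_{t\to\infty}U(t)^{1/t}\ge1-\eta q.$$
The two bounds contradict each other, because $0<1-\eta q<1$. ∎

*Proof of Corollary 6.* Theorem 2 gives $T(\varepsilon)\le T_0+4\sqrt n/(\eta\pi_{\min}\sqrt\varepsilon)+1$. For $1\le R\le\rho$, both $R^6$ and $e^{R^2/8}/R$ are $O(e^{\rho^2/8}/\rho)$. This proves the upper bound.

For small $\varepsilon$, Theorem 5(b) gives a lower bound of order $1/(\eta\sqrt\varepsilon)$. If $\rho$ exceeds a constant depending on the weights, apply Theorem 4 with one mean at $\rho e_1$ and the others at zero. This gives a lower bound of order $e^{\rho^2/8}/(\eta\rho)$. For smaller $\rho$, the first lower bound already dominates this term. ∎

*Proof of Corollary 7.* The norms and losses along the trajectory depend only on the initial Gram matrix $\Gamma$. As $d\to\infty$, we have $\Gamma/d\to I$ in probability. The vector with entries $\zeta_i^{(d)}=(\Gamma_{ii}-d)/(2\sqrt d)$ converges in law to $\zeta\sim\mathcal N(0,I_n/2)$. By Skorokhod's representation theorem, we may assume that both limits hold almost surely.

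Let $Z\sim\mathcal N(0,I_n)$ be independent of these variables. At time zero, the vector $\psi(x)$ has the law of
$$\operatorname{softmax}\Big(\log\pi+\sqrt d\,\big((\Gamma/d)^{1/2}Z-\zeta^{(d)}\big)\Big).$$
By dominated convergence, the initial matrix $A$ tends to $\operatorname{diag}(\omega)$, where
$$\omega_i=\Pr_Z\big(Z_i-\zeta_i>Z_j-\zeta_j\text{ for all }j\ne i\big)>0.$$
The $\zeta_i$ are almost surely distinct. Exchanging $Z_i$ and $Z_j$ shows that $\zeta_i<\zeta_j$ implies $\omega_i>\omega_j$. Thus $0<\omega_{\min}<1/n<\omega_{\max}$.

The Gram matrix at time one is $(I-\eta A)\Gamma(I-\eta A)$. Hence
$$\frac{\mu_{\max}(1)}{\sqrt d}\to1-\eta\omega_{\min},\qquad\frac{\mu_{\min}(1)}{\sqrt d}\to1-\eta\omega_{\max}.$$
For large $d$, the hypothesis of Theorem 4 therefore holds at time one. Apply Theorems 2 and 4 from that time, and use $\mathcal L(0)\ge\mathcal L(1)$. We obtain, almost surely,
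$$\frac{\log T(\varepsilon)}d\to\frac{(1-\eta\omega_{\min})^2}8\in\Big(\frac{(1-\eta/n)^2}8,\ \frac18\Big).$$
This implies the stated bounds with probability tending to one. ∎
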